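\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\TT}{\mathsf T}
\newcommand{\FF}{\mathscr F}
\newcommand{\HH}{\mathscr H}
\newcommand{\BB}{\mathcal B}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\II}{\mathcal I}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fb}{\mathfrak b}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\title{\textbf{Telling a volatility change from a diffusivity change
in linear parabolic SPDEs}}
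\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear parabolic stochastic partial differential equation on the
$d$-dimensional cube is observed at $N$ times on a fine spatial grid.
We ask how small a change of the volatility can be detected when the
diffusivity and the reaction coefficient may also vary in time, with no
regularity. The answer is $N^{-3/4}(\log N)^{1/4}$ for $d=1$,
$N^{-1}(\log N)^{1/2}$ for $d=2$ and $N^{-1}$ for $d\ge3$, and no refinement
of the spatial grid improves it. For $d\le2$ we construct a CUSUM test with
this sensitivity and a Kolmogorov null limit, and we find the exact asymptotic
power envelope. We also find the exact local minimax risk for estimating the
integral of a bounded measurable squared volatility. In that problem the
logarithm is unavoidable even if the differential operator is known.

\begin{center}\textbf{Keywords and phrases}\end{center}
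Blaschke product, change point detection, integrated volatility,
local asymptotic minimax bound, stochastic partial differential equations,
time-dependent diffusivity.
\end{abstract}

\section{Introduction}
Cumulative sums have been the basic tool of change point analysis since
Page \cite{Page}; see Cs\"org\H{o} and Horv\'ath \cite{CH}. In a model with
several parameters one also wants to know which of them has changed. For a
spatio-temporal system, stronger random forcing and slower diffusion are
different events, although both make the observed field fluctuate more.

Let $D=(0,1)^d$. Our model is the stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
\mathrm dX_t(y)=\bigl\{\theta_2(t)(\triangle+\kappa\cdot\nabla)+\theta_0(t)\bigr\}
X_t(y)\dd t+\sigma(t)\dd W_t^Q(y),\qquad(t,y)\in[0,1]\times D,
\end{equation}
with zero boundary values. The volatility $\sigma$, the diffusivity $\theta_2$
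and the reaction coefficient $\theta_0$ are unknown deterministic functions.
The vector $\kappa\in\mathbb R^d$ is constant, since it also enters the
definition of the $Q$-Wiener process $W^Q$. The solution is recorded at the
times $i/N$ on a regular spatial grid.

For diffusion processes, changes of volatility are well understood; see Iacus
and Yoshida \cite{IY}, Bibinger et al.\ \cite{BJV} and, for sharp constants,
Brutsche and Riepl \cite{BR}. Rei\ss{} et al.\ \cite{RST} and Tiepner and
Trottner \cite{TT} located spatial changes in the diffusivity of a stochastic
heat equation. The work closest to ours is Tonaki, Kaino and Uchida \cite{TKU}.
They tested the constancy of $\sigma$ in \eqref{spde} with a CUSUM statistic of
one approximate coordinate process, and proved its null limit and its
consistency. A single coordinate resolves changes of order $N^{-1/2}$ at best.
They also assumed that no coefficient other than $\sigma$ changes. This
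assumption matters as soon as one tries to use more of the data. For $d=1$,
squared temporal increments measure $\sigma^2/\sqrt{\theta_2}$ and squared
spatial increments measure $\sigma^2/\theta_2$ (see \cite{BT,HT}), so both react
to a change of diffusivity.

A related problem is the estimation of $V=\int_0^1\sigma(t)^2\dd t$. For $d=1$,
Bibinger and Trabs \cite{BT} obtained the rate $(mN)^{-1/2}$ from
$m=o(\sqrt N)$ sites when $\sigma$ is sufficiently H\"older regular. Chong
\cite{Chong} and Benth et al.\ \cite{BSV} obtained the rate $N^{-1/2}$ for
stochastic volatility, the latter without regularity in time. For $d=1$ and
constant coefficients, Hildebrandt and Trabs \cite{HT} estimated
$(\sigma^2,\theta_2)$ at the rate $N^{-3/4}$, and \cite[Appendix A]{TKU} extended
this rate to step functions $\sigma$. For a scalar diffusion the optimal rate for
$V$ requires no regularity of $\sigma$. We know of no earlier result on whether
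this is true for SPDEs.

This paper asks: \emph{how small a change of $\sigma$ can be detected by a test
that keeps its level whatever $\theta_2$ and $\theta_0$ do?} For $d\le2$ the
answer is given by
\begin{equation}\label{rho}
\rho_N^2=\frac{2\{4(d+2)\}^{d/2}}{\Gamma(1+d/2)}\cdot\frac1N
\Bigl(\frac{\log N}{N}\Bigr)^{d/2}.
\end{equation}
The best asymptotic power, and the best asymptotic risk for $V$, are exactly
those obtained by observing $\sigma(t)^2$ in Gaussian white noise of level
$\rho_N\sigma(t)^2\theta_2(t)^{d/4}$. In particular, for $d=1$ the rate $N^{-3/4}$
is not attainable over H\"older balls of any exponent below $3/4$. For $d\ge3$
the answer is $1/N$, and smaller changes are not identifiable.

The mechanism is as follows. Between two sampling times, the data see $\sigma^2$
only through a Laplace transform evaluated at the eigenvalues. By a time change,
a variable operator can imitate any volatility whose square has the same integral
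over every sampling interval. This integral is the value of the Laplace transform
at zero, the edge of the observed range, and reaching the edge costs a logarithm.
One Blaschke product yields both the best extrapolation weights and the least
favourable perturbation.

Several ingredients are borrowed. The sine transform of grid data is used in
\cite{HT}, and semigroup-adjusted increments in \cite{BSV}. Our weights refine the
flat-top kernels of Politis and Romano \cite{PR}. Multiplying residuals from two
independent pilot fits is the double cross-fitting of Newey and Robins \cite{NR}.
Products with zeros like ours are classical in approximation theory
\cite{Newman,Stenger}. Logarithmic factors with exact constants occur in the
estimation of analytic functions \cite{GLT}, and the instability of the truncated
Laplace transform is studied in \cite{LR,LS}.

Section \ref{sec2} defines the statistics and states the results. Section
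\ref{sec3} specializes them to $d=1,2$. Section \ref{sec4} contains the proofs,
and Appendix \ref{secA} treats unknown $\kappa$ for $d=1$.

\section{Main results}\label{sec2}
For $l\in\mathbb N^d$ put
\[
e_l(y)=2^{d/2}\ee^{-\kappa^\TT y/2}\prod_{k=1}^d\sin(\pi l_ky^{(k)}),\qquad
\lambda_l(t)=\pi^2|l|^2\theta_2(t)+\lambda_0(t),
\]
where $\lambda_0=|\kappa|^2\theta_2/4-\theta_0$. As in \cite{TKU}, the noise is
$W^Q_t=\sum_l\gamma_l^{-\alpha/2}w_l(t)e_l$. Here the $w_l$ are independent
standard Brownian motions, $\gamma_l/|l|^2$ is bounded away from $0$ and $\infty$,
$\alpha\ge0$ and $\alpha>d/2-1$. The solution of \eqref{spde} is
\[
X_t(y)=\sum_{l\in\mathbb N^d}\gamma_l^{-\alpha/2}z_l(t)e_l(y),\qquad
\mathrm dz_l(t)=-\lambda_l(t)z_l(t)\dd t+\sigma(t)\dd w_l(t).
\]
We observe $X_{t_i}(y_j)$ for $t_i=i\Delta$, $\Delta=1/N$, $0\le i\le N$, and
\[
y_j=(j_1/M_1,\dots,j_d/M_d),\qquad
j\in\mathbb M=\prod_{k=1}^d\{1,\dots,M_k-1\}.
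\]
Let $M_{(1)}=\min_kM_k$ and $\mathbb I_i=[t_{i-1},t_i)$. We write $\bar h_i$ for
the average of a function $h$ over $\mathbb I_i$, and
\[
V_i=\int_{\mathbb I_i}\sigma(t)^2\dd t,\qquad
a_i=\frac1\Delta\int_{\mathbb I_i}\theta_2(t)\dd t,\qquad
s_l=\pi^2|l|^2\Delta .
\]

Fix $L>1$. The parameter space $\Theta$ consists of all triples
$\vartheta=(\sigma,\theta_2,\theta_0)$ of Borel functions with $\sigma>0$ and
\[
L^{-1}\le\sigma^2\le L,\qquad L^{-1}\le\theta_2\le L,\qquad|\theta_0|\le L .
\]
A parameter is \emph{interior} if these inequalities hold with some $L'<L$.
Let $\Theta_0$ be the set of $\vartheta\in\Theta$ with constant $\sigma$. Limits
are taken as $N\to\infty$, and $N$ is always large.

\subsection{Volatility change point detection under a variable operator}
We test $H_0:\vartheta\in\Theta_0$ against
$H_1:\vartheta\in\Theta\setminus\Theta_0$, using three conditions.
\begin{description}
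\item[{[A1]}] The $z_l(0)$ are independent centred Gaussian variables,
independent of $W^Q$. Their law does not depend on $\vartheta$, and
$\sup_l|l|^2\EE[z_l(0)^2]<\infty$.
\item[{[A2]}] $\kappa$, $\alpha$ and $\{\gamma_l\}$ are known.
\item[{[A3]}] $(N/M_{(1)}^2)^{1+\alpha}=O(N^{-(d+2)/4})$.
\end{description}

\begin{rmk}
(i) [A1] allows $X_0=0$, and the stationary law of a fixed equation with constant
coefficients.

(ii) [A2] says that the spatial covariance of the noise is known. For $d=1$ and
cylindrical noise it is removed in Theorem \ref{th5}.

(iii) [A3] follows from the spatial balance condition of \cite{TKU} when all $N$
times are used. Indeed, with $v=(1+\alpha-d/2)\wedge1$, that condition gives
$M_{(1)}^{2v}\ge N^{3/2}$ for large $N$, and
$(1+\alpha)(\frac3{2v}-1)\ge\frac{d/2+v}{2v}\ge\frac{d+2}4$. Our lower bounds hold
for every grid.
\end{rmk}

The construction has three parts. The first is a kernel. Set
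\[
\mu=\frac{d+2}{2\pi}\log N,\qquad\epsilon=\frac1{\log\mu},\qquad
P=\lceil\log N\rceil,
\]
and define the Blaschke product
\[
\BB(p)=\prod_{k=1}^\infty\frac{p_k-p}{p_k+p},\qquad
p_k=\mu\cosh\frac{\pi(k-1/2)}{\mu}.
\]
Fix a probability density $\chi\in C_c^\infty((1,2))$, let
$\chi_\epsilon(r)=\epsilon^{-1}\chi(r/\epsilon)$, and write
$\LL f(p)=\int_0^\infty\ee^{-pr}f(r)\dd r$. Let $\chi^*$ be the function with
$\LL\chi^*=\BB\cdot\LL\chi_\epsilon$. For $y,\xi\in\mathbb R^d$ put
\[
\varphi(y)=\int_{|y|^2/4}^\infty\chi^*(r)r^{-d/2}\dd r,\qquad
K(\xi)=\frac1{(2\pi)^d\varphi(0)}\int_{\mathbb R^d}\varphi(y)\ee^{-\ii y\cdot\xi}\dd y .
\]
Lemma \ref{lemK} shows that these are well defined. The weights for a bandwidth
$b>0$ are
\[
q_l(b)=\Bigl(\frac{2P\eta_b}{P-1}\Bigr)^dK(\eta_bl),\qquad
\eta_b=\pi\sqrt{2\mu b\Delta}.
\]

The second part estimates the diffusivity on each sampling interval. The
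approximate coordinates are
\begin{equation}\label{Y}
Y_{i,l}=\frac{\gamma_l^{\alpha/2}}{M_1\cdots M_d}\sum_{j\in\mathbb M}
X_{t_i}(y_j)e_l(y_j)\ee^{\kappa^\TT y_j},\qquad l\in\mathbb M .
\end{equation}
Under [A3], the following are four disjoint subsets of $\mathbb M$:
\begin{align*}
\mathbb L&=\{l\in\mathbb M:\text{no component of $l$ is divisible by $P$}\},\\
\mathbb J_m&=\{l\in\mathbb N^d\cap[\sqrt N,2\sqrt N]^d:l_1\equiv mP\bmod 3P\},
\qquad m=0,1,2 .
\end{align*}
For $2\le i\le N$ let
\[
\widehat a_{i,m}=\operatorname*{argmin}_{a\in[1/(2L),2L]}
\Bigl|\sum_{l\in\mathbb J_m}Y_{i-1,l}\bigl(Y_{i,l}-\ee^{-as_l}Y_{i-1,l}\bigr)\Bigr|,
\qquad\widehat b_i=\widehat a_{i,0}+\frac1P .
\]

The third part estimates $V_i$ by
\[
S_i=\sum_{l\in\mathbb L}q_l(\widehat b_i)
\bigl(Y_{i,l}-\ee^{-\widehat a_{i,1}s_l}Y_{i-1,l}\bigr)
\bigl(Y_{i,l}-\ee^{-\widehat a_{i,2}s_l}Y_{i-1,l}\bigr).
\]
Sums over $i$ run from $2$ to $N$ unless other limits are shown. With
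$\omega_i=\widehat b_i^{-d/2}$, $\widehat\Lambda=\Delta\sum_i\omega_i$ and
$\widehat v=\widehat\Lambda^{-1}\sum_i\omega_iS_i$, our statistics are
\[
U_N=\max_{2\le k\le N}\Bigl|\sum_{i=2}^k\omega_i(S_i-\Delta\widehat v)\Bigr|,\qquad
T_N=\frac{U_N}{\rho_N|\widehat v|\widehat\Lambda^{1/2}} .
\]
Let $B^\circ$ denote a standard Brownian bridge.

\begin{thm}\label{th1}
Let $d\le2$ and assume [A1]--[A3]. Along every sequence $\vartheta_N\in\Theta_0$,
\[
T_N\dto\sup_{t\in[0,1]}|B^\circ(t)| .
\]
\end{thm}

Thus the Kolmogorov critical values give the correct asymptotic level uniformly
over $\Theta_0$.

\subsection{Power and its exact upper bound}
A sequence $\vartheta_N\in\Theta$ is a \emph{step alternative of size $j_N$} if
$\sigma_N$ is a step function whose break points $0<\tau_1<\dots<\tau_r<1$ do not
depend on $N$, and $j_N$ is the largest absolute jump of $\sigma_N^2$. The other
two coefficients may depend on $N$ in any way.

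For local alternatives, fix an interior $(\sigma_*,\theta_2,\theta_0)\in\Theta_0$
and bounded Borel functions $h_N\to h$ uniformly. Put
\[
\vartheta_N^h=\bigl(\sigma_*\sqrt{1+\rho_Nh_N},\theta_2,\theta_0\bigr),\qquad
\II(h)=\min_{c\in\mathbb R}\int_0^1\frac{(h(t)-c)^2}{\theta_2(t)^{d/2}}\dd t .
\]
If $\II(h)>0$, let $\widehat c=\widehat\Lambda^{-1}\Delta\sum_i\omega_i\bar h_i$,
$\widehat\II=\Delta\sum_i\omega_i(\bar h_i-\widehat c)^2$ and
\[
T_N(h)=\frac1{\rho_N|\widehat v|\widehat\II^{1/2}}
\sum_i\omega_i(\bar h_i-\widehat c)S_i .
\]
Tests $\psi_N$ have \emph{level} $\alpha_0\in(0,1)$ if
$\limsup_N\sup_{\vartheta\in\Theta_0}\EE_\vartheta[\psi_N]\le\alpha_0$. We write
$\Phi$ for the standard normal distribution function.

\begin{thm}\label{th2}
Let $d\le2$ and assume [A1].
\begin{enumerate}
\item[(i)] Under [A2] and [A3], $T_N\pto\infty$ along every step alternative with
$j_N/\rho_N\to\infty$.
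\item[(ii)] All tests of level $\alpha_0$, including those that use the whole
fields $X_{t_0},\dots,X_{t_N}$, satisfy
\begin{equation}\label{env}
\limsup_{N\to\infty}\EE_{\vartheta_N^h}[\psi_N]
\le\Phi\bigl(\sqrt{\II(h)}+\Phi^{-1}(\alpha_0)\bigr).
\end{equation}
\item[(iii)] Under [A2] and [A3], if $\II(h)>0$, the test that rejects when
$T_N(h)>\Phi^{-1}(1-\alpha_0)$ has level $\alpha_0$, and its power at
$\vartheta_N^h$ converges to the right-hand side of \eqref{env}.
\end{enumerate}
\end{thm}

\begin{rmk}
The case $h=0$ of (ii) shows that changes of size $o(\rho_N)$ cannot be detected,
so $T_N$ is rate optimal. Part (ii) covers alternatives with constant $\theta_2$
and $\theta_0$, which are those of \cite{TKU}. The null parameters used in the
proof then have coefficients that converge uniformly to these constants.
Protection against arbitrarily small fluctuations of the operator already costs
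the full price.
\end{rmk}

\subsection{Integrated volatility}
Define $\widehat V=\sum_iS_i$, $\widehat\Sigma=N\sum_i\widehat b_i^{d/2}S_i^2$ and
\[
\Sigma_N=N\sum_{i=1}^Na_i^{d/2}V_i^2,\qquad
\Sigma=\int_0^1\sigma(t)^4\theta_2(t)^{d/2}\dd t .
\]
For fixed $\vartheta$ we have $\Sigma_N\to\Sigma$, because interval averages of a
bounded function converge to it in $L^1$.

\begin{thm}\label{th3}
Let $d\le2$ and assume [A1].
\begin{enumerate}
\item[(i)] Under [A2] and [A3], along every sequence $\vartheta_N\in\Theta$,
\[
\frac{\widehat V-V}{\rho_N\sqrt{\Sigma_N}}\dto\mathrm N(0,1),\qquad
\widehat\Sigma-\Sigma_N\pto0 .
\]
\item[(ii)] Let $(\sigma,\theta_2,\theta_0)$ be interior. Let $\ell\ge0$ be
continuous, even, and nondecreasing on $[0,\infty)$. For every small $\delta>0$
and all estimators $\widetilde V_N$, which may use $\theta_2$, $\theta_0$ and the
whole fields $X_{t_0},\dots,X_{t_N}$,
\[
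\liminf_{N\to\infty}\sup_{\|\widetilde\sigma-\sigma\|_\infty\le\delta}
\EE_{(\widetilde\sigma,\theta_2,\theta_0)}
\biggl[\ell\biggl(\frac{\widetilde V_N-\int_0^1\widetilde\sigma^2}{\rho_N}\biggr)\biggr]
\ge\int\ell(\sqrt\Sigma\,x)\dd\Phi(x).
\]
\item[(iii)] If the three coefficients in (ii) are constant and
$0<\beta<(d+2)/4$, then (ii) remains true with the $\beta$-H\"older norm in place
of $\|\cdot\|_\infty$ and $(1-\frac{4\beta}{d+2})^{d/4}\rho_N$ in place of $\rho_N$.
\end{enumerate}
\end{thm}

For bounded $\ell$, part (i) shows that $\widehat V$ attains the bound in (ii) as
$\delta\downarrow0$. Ignorance of $\theta_2$ and $\theta_0$ therefore costs
nothing, not even in the constant.

\subsection{Three or more space dimensions}
When $d\ge3$ we have $\rho_N=o(1/N)$, and the reaction coefficient sets the limit.

\begin{thm}\label{th4}
Let $d\ge3$ and assume [A1].
\begin{enumerate}
\item[(i)] Under [A2] and [A3], $N(\widehat V-V)=O_p(1)$ uniformly on $\Theta$ and
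$NU_N=O_p(1)$ uniformly on $\Theta_0$. Moreover, $NU_N\pto\infty$ along every step
alternative with $Nj_N\to\infty$.
\item[(ii)] For each interior $(\sigma_*,\theta_2,\theta_0)\in\Theta_0$ there is
$c>0$ with the following property. If $N$ is large and
$\|\sigma^2/\sigma_*^2-1\|_\infty\le c/N$, then $(X_{t_0},\dots,X_{t_N})$ has the
same law under $(\sigma,\theta_2,\theta_0)$ as under some element of $\Theta_0$
with volatility $\sigma_*$.
\end{enumerate}
\end{thm}

\section{Examples}\label{sec3}
\subsection{One space dimension}
Take $d=1$ and $\alpha=0$, so that the noise is cylindrical, and write $M=M_1$.
Condition [A3] becomes $N^{7/8}=O(M)$, and
\[
\rho_N^2=8\sqrt{3/\pi}\;N^{-3/2}\sqrt{\log N}.
\]
The only quantity left in [A2] is $\kappa$. We estimate it by minimizing a convex
function:
\[
\widehat\kappa=\operatorname*{argmin}_{k\in\mathbb R}\sum_{i=1}^N\sum_{j=1}^{M-1}
\ee^{k(y_j-1/2)}\bigl(X_{t_i}(y_j)-X_{t_{i-1}}(y_j)\bigr)^2 .
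\]

\begin{thm}\label{th5}
Let $d=1$ and $\alpha=0$, and assume [A1] and [A3]. Then
$\widehat\kappa-\kappa=O_p(N^{-3/4})$ uniformly on $\Theta$. If $\widehat\kappa$
replaces $\kappa$ in \eqref{Y}, including in $e_l$, then Theorems
\ref{th1}--\ref{th3} hold without [A2].
\end{thm}

Suppose that $\theta_2$ is constant and that $\sigma^2$ is multiplied by
$1+x\rho_N$ at time $\tau$. The best asymptotic power at level $\alpha_0$ is then
\[
\Phi\bigl(|x|\,\theta_2^{-1/4}\sqrt{\tau(1-\tau)}+\Phi^{-1}(\alpha_0)\bigr).
\]

\subsection{Two space dimensions}
Take $d=2$ and $\alpha>0$, with known noise covariance. Condition [A3] becomes
$N^{(2+\alpha)/(2+2\alpha)}=O(M_{(1)})$. For each fixed parameter,
\[
\frac{N}{\sqrt{\log N}}(\widehat V-V)\dto
\mathrm N\Bigl(0,\,32\int_0^1\sigma(t)^4\theta_2(t)\dd t\Bigr).
\]
The constant $32$ is optimal and does not depend on $\alpha$ or $\{\gamma_l\}$.

\begin{rmk}
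The results are asymptotic. The tuning sequences vary very slowly, and we make no
claim about finite samples. We do not determine the optimal rate on grids coarser
than [A3], or for an unknown damping parameter $\alpha$.
\end{rmk}

\section{Proofs}\label{sec4}
The following conventions are in force.
\begin{enumerate}
\item $A\lesssim B$ means $|A|\le CB$, and $A\asymp B$ means
$A\lesssim B\lesssim A$. We write $A\preceq B$ for $|A|\le C\epsilon^{-C}B$. The
constants do not depend on $N$, the grid, $\vartheta\in\Theta$, $i$ or $l$. They
may depend on an arbitrary exponent $k$ appearing in the bound.
\item $\|\cdot\|_k$ is the norm of $L^k(\PP)$, $\nu=d/2$, and $\upsilon_d$ is the
volume of the unit ball of $\mathbb R^d$.
\item $\delta_N=N^{-(d+2)/4}=\ee^{-\pi\mu/2}$ and $\eta=\sqrt{\mu\Delta}$. Then
\eqref{rho} reads
\begin{equation}\label{rho2}
\rho_N^2=2\upsilon_d\Delta(8\mu\Delta)^{\nu}\asymp\Delta\eta^d=\mu^{\nu}\delta_N^2 .
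\end{equation}
In particular, $A\preceq\delta_N$ implies $A=o(\rho_N)$.
\item $n=N^{\nu}/P\asymp|\mathbb J_m|$, $\fb=\sqrt{\delta_N}+\Delta$ and
$\fs=n^{-1/2}+\fb$. Since $d/2>(d+2)/8$, we have $\fs^2\lesssim\fb$.
\end{enumerate}

\subsection{Proof of Theorem \ref{th1}}
The sampled coordinates satisfy
\begin{equation}\label{AR}
z_l(t_i)=\ee^{-\int_{\mathbb I_i}\lambda_l}z_l(t_{i-1})+\zeta_{i,l},\qquad
v_{i,l}:=\EE[\zeta_{i,l}^2]
=\int_{\mathbb I_i}\sigma(t)^2\ee^{-2\int_t^{t_i}\lambda_l}\dd t,
\end{equation}
where the $\zeta_{i,l}$ are independent centred Gaussian variables. Since
$\lambda_0$ is bounded and $s_l\ge\Delta$,
\begin{equation}\label{v}
v_{i,l}\asymp\frac{\Delta}{1+s_l},\qquad|v_{i,l}-V_i|\lesssim\Delta(s_l\wedge1),
\qquad\EE[z_l(t)^2]\lesssim|l|^{-2}\asymp\frac{\Delta}{s_l}.
\end{equation}

The \emph{class} of $l\in\mathbb M$ is the set of indices
$(|l_k+2M_kj_k|)_{k\le d}$ with $j\in\mathbb Z^d$. Different $l$ have disjoint
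classes. By discrete orthogonality of the sines, $Y_{i,l}=z_l(t_i)+A_{i,l}$, where
$A_{i,l}$ is the sum of $\pm(\gamma_l/\gamma_{l'})^{\alpha/2}z_{l'}(t_i)$ over the
other members $l'$ of the class. The member indexed by $j$ has norm at least
$M_{(1)}|j|$, and $2+2\alpha>d$. Hence [A3] gives
\[
\EE[A_{i,l}^2]\lesssim|l|^{2\alpha}M_{(1)}^{-2-2\alpha}
\lesssim\Delta\delta_Ns_l^\alpha .
\]
It follows that
\begin{equation}\label{R}
Y_{i,l}=\ee^{-a_is_l}Y_{i-1,l}+\zeta_{i,l}+R_{i,l},\qquad
\EE[R_{i,l}^2]\lesssim\Delta\delta_Ns_l^\alpha+\Delta^2|l|^{-2},
\end{equation}
with the Gaussian remainder
\[
R_{i,l}=A_{i,l}-\ee^{-a_is_l}A_{i-1,l}
+\ee^{-a_is_l}\bigl(\ee^{-\int_{\mathbb I_i}\lambda_0}-1\bigr)z_l(t_{i-1}).
\]

Let $\FF_i^m$ be generated by the paths on $[0,t_i]$ of all coordinates in the
classes of $\mathbb J_m$. Put $\HH=\FF_N^0$, so that every $\widehat b_i$ is
$\HH$-measurable. The leading error of $S_i$ is
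\[
\MM_i=\sum_{l\in\mathbb L}q_l(\widehat b_i)(\zeta_{i,l}^2-v_{i,l}).
\]
The next two propositions hold for all $d$ under [A1]--[A3], uniformly on $\Theta$.

\begin{prop}\label{prop1}
Given $\HH$, the $\MM_i$ are independent and centred, and
\[
\EE[\MM_i^2|\HH]=\rho_N^2N\,V_i^2\,\widehat b_i^{\nu}(1+o(1)),\qquad
\EE[\MM_i^4|\HH]\le15\,\EE[\MM_i^2|\HH]^2 .
\]
The term $o(1)$ is bounded by a deterministic null sequence independent of $i$.
\end{prop}

\begin{prop}\label{prop2}
If $f_2,\dots,f_N$ are $\HH$-measurable and $|f_i|\lesssim1$, then
\[
\EE\Bigl[\max_k\Bigl|\sum_{i=2}^kf_i(S_i-V_i-\MM_i)\Bigr|\Bigr]=o(\rho_N)+O(\Delta).
\]
Moreover, $\max_{i\ge2}\|S_i-V_i\|_2=o(\Delta)$.
\end{prop}

Let $\bar q_l=\sup\{|q_l(b)|+|q_l'(b)|:1/(2L)\le b\le2L+1\}$. Lemma
\ref{lemq}(1) and comparison of sums with integrals give, for real $k\ge0$,
\begin{equation}\label{sums}
\sum_l\bar q_ls_l^k\preceq\mu^{-k},\qquad
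\sum_l\bar q_l^2s_l^k\preceq\eta^d\mu^{-k},\qquad
\sum_l\frac{\bar q_l}{|l|^2}\le\sum_l\frac{\bar q_l}{|l|^{1/2}}\preceq\eta^{1/2}.
\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{prop1}]
The $\zeta_{i,l}$ with $l\in\mathbb L$ are independent of $\HH$. By \eqref{v},
\[
\EE[\MM_i^2|\HH]=2\sum_{l\in\mathbb L}q_l(\widehat b_i)^2v_{i,l}^2
=2V_i^2\sum_{l\in\mathbb L}q_l(\widehat b_i)^2
+O\Bigl(\Delta^2\sum_l\bar q_l^2s_l\Bigr).
\]
Lemma \ref{lemq}(2) evaluates the first term. The second is
$\preceq\Delta^2\eta^d/\mu$, hence $o(\Delta\rho_N^2)$. The fourth moment
inequality holds for every centred Gaussian quadratic form.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop2}]
For $m=1,2$ and $l\in\mathbb L$, let
$\phi^m_{i,l}=\ee^{-a_is_l}-\ee^{-\widehat a_{i,m}s_l}$ and
\[
D^m_{i,l}=\phi^m_{i,l}Y_{i-1,l},\qquad
\bar D^m_{i,l}=\EE[\phi^m_{i,l}|\FF^m_{i-1}]\,Y_{i-1,l},\qquad
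\widetilde D^m_{i,l}=D^m_{i,l}-\bar D^m_{i,l}.
\]
On $[1/(2L),2L]$, the first two derivatives of $a\mapsto\ee^{-as_l}$ are bounded by
$(s_l+s_l^2)\ee^{-s_l/(2L)}$. Also
$\EE[Y_{i-1,l}^2]\lesssim\Delta(s_l^{-1}+s_l^\alpha)$. Taylor's formula and Lemma
\ref{lempilot} therefore give
\begin{equation}\label{Dbound}
\|D^m_{i,l}\|_4+\|\widetilde D^m_{i,l}\|_4\lesssim\sqrt\Delta\,\fs,\qquad
\|\bar D^m_{i,l}\|_4\lesssim\sqrt\Delta(\fb+\fs^2)\lesssim\sqrt\Delta\,\fb .
\end{equation}
By \eqref{R}, the two residuals in $S_i$ are $\zeta_{i,l}+R_{i,l}+D^m_{i,l}$. Drop
the indices, write $q=q_l(\widehat b_i)$, and sum over $l\in\mathbb L$. Then
$S_i-V_i-\MM_i=G_{1,i}+\dots+G_{5,i}$, where
\begin{gather*}
G_{1,i}=\sum qv-V_i,\qquad G_{2,i}=\sum q(R+\bar D^1)(R+\bar D^2),\qquad
G_{3,i}=\sum q\zeta(2R+D^1+D^2),\\
G_{4,i}=\sum q\widetilde D^1(R+D^2),\qquad
G_{5,i}=\sum q\widetilde D^2(R+\bar D^1).
\end{gather*}

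\textbf{Step 1: the extrapolation bias.}
With $u(t)=\Delta^{-1}\int_t^{t_i}\theta_2\in[0,a_i]$,
\[
G_{1,i}=\int_{\mathbb I_i}\sigma(t)^2\Bigl\{\ee^{-2\int_t^{t_i}\lambda_0}
\sum_{l\in\mathbb L}q_l(\widehat b_i)\ee^{-2u(t)s_l}-1\Bigr\}\dd t .
\]
On $\{\widehat b_i\ge a_i\}$ this is $\lesssim\Delta(\delta_N+\Delta)$ by Lemma
\ref{lemq}(3). On the complement it is $\preceq\Delta$. By Lemma \ref{lempilot},
the complement has probability $\lesssim(P\fs)^k$ for every $k$. Hence
$\|G_{1,i}\|_2\lesssim\Delta(\delta_N+\Delta)$.

\textbf{Step 2: the product of biases.}
By \eqref{R}, \eqref{sums} and \eqref{Dbound},
\[
\|G_{2,i}\|_2\lesssim\sum_l\bar q_l
\bigl(\Delta\delta_Ns_l^\alpha+\Delta^2|l|^{-2}+\Delta\fb^2\bigr)
\preceq\Delta(\delta_N+\Delta\eta^{1/2}).
\]
Thus $\sum_i(\|G_{1,i}\|_2+\|G_{2,i}\|_2)=o(\rho_N)+O(\Delta)$.

\textbf{Step 3: the cross term.}
Consider the filtration that reveals the coordinates in $\mathbb L$ up to time
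$t_i$ and all other coordinates from the start. The variables $f_i$, $q$, $R$,
$D^1$ and $D^2$ are predictable for it. So the $f_iG_{3,i}$ are martingale
differences, and
\[
\sum_i\EE[G_{3,i}^2]\lesssim\sum_i\sum_l\bar q_l^2\Delta
\bigl(\EE[R_{i,l}^2]+\Delta\fs^2\bigr)\preceq\Delta\eta^d(\fs^2+\Delta).
\]
This is $o(\rho_N^2)$, and Doob's inequality applies.

\textbf{Step 4: the pilot fluctuations.}
For $m=1,2$, enlarge $\FF^m_i$ by the complete paths of all coordinates outside the
classes of $\mathbb J_m$. These paths are independent of $\FF^m_N$. They determine
every factor in $f_iG_{3+m,i}$ except
$\phi^m_{i,l}-\EE[\phi^m_{i,l}|\FF^m_{i-1}]$. So the $f_iG_{3+m,i}$ are martingale
differences. By \eqref{R}, \eqref{sums} and \eqref{Dbound},
$\|G_{3+m,i}\|_2\preceq\Delta\fs(\fs+\sqrt\Delta)$. Since
$\sqrt\Delta/n\le\delta_N$,
\[
\Bigl(\sum_i\EE[G_{3+m,i}^2]\Bigr)^{1/2}\preceq\sqrt\Delta\,\fs^2+\Delta\fs
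\lesssim\delta_N+\Delta\fs .
\]
Doob's inequality shows that the contribution is $o(\rho_N)+o(\Delta)$.

This proves the first assertion. The bounds on the individual summands are all
$o(\Delta)$ in $L^2$, and so is $\|\MM_i\|_2\asymp\sqrt\Delta\rho_N$. This proves
the second.
\end{proof}

We now prove Theorem \ref{th1}. Let $\vartheta_N\in\Theta_0$ have volatility
$\sigma_N$, and put
\[
u_k=\frac{\Delta}{\widehat\Lambda}\sum_{i=2}^k\omega_i,\qquad
\mathcal W_k=\frac1{\rho_N\sigma_N^2\widehat\Lambda^{1/2}}\sum_{i=2}^k\omega_i\MM_i .
\]
Since $V_i=\Delta\sigma_N^2$,
\begin{equation}\label{bridge}
\sum_{i=2}^k\omega_i(S_i-\Delta\widehat v)
=\sum_{i=2}^k\omega_i(S_i-V_i)-u_k\sum_{i=2}^N\omega_i(S_i-V_i).
\end{equation}
We have $\omega_i\asymp1$, and $\Delta=o(\rho_N)$ because $d\le2$. The two
propositions give $\widehat v-\sigma_N^2\pto0$ and
$T_N=(1+o_p(1))\max_k|\mathcal W_k-u_k\mathcal W_N|+o_p(1)$.

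Given $\HH$, the increments of $\mathcal W$ are independent and centred, with
variances $(u_k-u_{k-1})(1+o(1))$, and their fourth moments sum to $O(\Delta)$.
Prokhorov's invariance principle \cite{Prokhorov} states that, under Lyapunov's
condition, such partial sums plotted against their accumulated variance converge
to Brownian motion. Our bounds are deterministic, so it applies to every
realization of $(\widehat b_i)$. The theorem follows. \qed

\subsection{Proofs of the remaining upper bounds}
Propositions \ref{prop1} and \ref{prop2} and Doob's inequality show that, in every
dimension and for $f_i$ as above,
\begin{equation}\label{maxb}
\max_k\Bigl|\sum_{i=2}^kf_i(S_i-V_i)\Bigr|=O_p(\rho_N+\Delta).
\end{equation}

\begin{proof}[\bf Proof of Theorems \ref{th2}(i) and \ref{th4}(i)]
Take a step alternative. On one of the two intervals adjacent to the largest jump,
$\sigma_N^2-\widehat v$ is a constant of modulus at least $j_N/2$. The sum of
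$\omega_i(V_i-\Delta\widehat v)$ over the $\mathbb I_i$ inside that interval has
modulus $\gtrsim j_N$. By \eqref{maxb}, $U_N\ge cj_N-O_p(\rho_N+\Delta)$ for some
$c>0$, and $\widehat v=O_p(1)$. This gives both divergence statements. The other
claims of Theorem \ref{th4}(i) follow from \eqref{bridge}, \eqref{maxb} and
$V_1\lesssim\Delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}(iii)]
Take $f_i=\omega_i(\bar h_i-\widehat c)$. Then $\sum_if_i=0$ and
$\Delta\sum_if_i^2\widehat b_i^\nu=\widehat\II$. Since $h$ is not almost everywhere
constant, $\widehat\II\asymp1$. Along any sequence in $\Theta_0$, and also along
$\vartheta_N^h$, the two propositions and Lyapunov's theorem give
\[
T_N(h)-\frac{\sum_if_iV_i}{\rho_N|\widehat v|\widehat\II^{1/2}}\dto\mathrm N(0,1).
\]
On $\Theta_0$ the sum $\sum_if_iV_i$ vanishes. Under $\vartheta_N^h$ it equals
$\sigma_*^2\rho_N(\widehat\II+o(1))$, and $\widehat v\pto\sigma_*^2$. Lemma
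\ref{lempilot} and a union bound give $\max_i|\widehat b_i-a_i|\pto0$, so
$\widehat\II\pto\II(h)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}(i)]
With $f_i=1$ we get $\widehat V-V=\sum_i\MM_i+o_p(\rho_N)$. The conditional
variance of this sum is $\rho_N^2(\Sigma_N+o_p(1))$, and Lyapunov's theorem
applies. The claim about $\widehat\Sigma$ follows from
$\max_i\|S_i-V_i\|_2=o(\Delta)$ and $\max_i|\widehat b_i-a_i|\pto0$.
\end{proof}

\subsection{Proofs of the lower bounds}
Let $\PP^N_\vartheta$ be the law of the complete array
$(z_l(t_i):l\in\mathbb N^d,\ 0\le i\le N)$. It determines the fields $X_{t_i}$ and
their values on any grid. We need two further propositions.

\begin{prop}\label{prop3}
Suppose that $\int_{\mathbb I_i}\sigma^2=v\Delta$ for $1\le i\le N$. Let
$\mathcal T$ be the inverse of $t\mapsto v^{-1}\int_0^t\sigma^2$, and let
$\theta_j^\circ=(v\theta_j/\sigma^2)\circ\mathcal T$ for $j=0,2$. Then
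$\PP^N_{(\sigma,\theta_2,\theta_0)}=\PP^N_{(\sqrt v,\theta_2^\circ,\theta_0^\circ)}$.
\end{prop}

\begin{prop}\label{prop4}
Let $d\le2$ and let $(\sigma,\theta_2,\theta_0)$ be interior. Suppose that
$\sigma_N\to\sigma$ and $f_N\to f$ uniformly, with $f$ bounded. There are
$\widetilde\sigma_N\to\sigma$, uniformly, such that
\[
\int_{\mathbb I_i}\widetilde\sigma_N^2=\int_{\mathbb I_i}(\sigma_N^2+\rho_Nf_N),
\qquad1\le i\le N,
\]
and, under $(\sigma_N,\theta_2,\theta_0)$,
\[
\log\frac{\mathrm d\PP^N_{(\widetilde\sigma_N,\theta_2,\theta_0)}}
{\mathrm d\PP^N_{(\sigma_N,\theta_2,\theta_0)}}=\mathcal Z_N-\frac J2+o_p(1),\qquad
\mathcal Z_N\dto\mathrm N(0,J),\qquad
J=\int_0^1\frac{f^2}{\sigma^4\theta_2^{\nu}}\dd t .
\]
The variable $\mathcal Z_N$ is linear in $f_N$.
\end{prop}

\begin{proof}[\bf Proof of Proposition \ref{prop3}]
The map $\mathcal T$ is bi-Lipschitz and fixes every $t_i$. Almost everywhere,
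$v=(\sigma^2\circ\mathcal T)\mathcal T'$ and the new eigenvalues are
$(\lambda_l\circ\mathcal T)\mathcal T'$. By substitution, both
$\int_{\mathbb I_i}\lambda_l$ and $v_{i,l}$ in \eqref{AR} are unchanged.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop4}]
Take $g$ from Lemma \ref{lemg}. For $t\in\mathbb I_i$ put
\[
\widetilde\sigma_N(t)^2=\sigma_N(t)^2+\rho_N\bar f_{N,i}\,g_i(t),\qquad
g_i(t)=c_i\,g\Bigl(\frac1{\Delta a_i}\int_t^{t_i}\theta_2\Bigr)
\frac{\theta_2(t)}{a_i}\,\ee^{2\int_t^{t_i}\lambda_0},
\]
where $c_i$ makes $\int_{\mathbb I_i}g_i=\Delta$. Since $d\le2$,
\[
(\rho_N+\Delta)\|g\|_\infty\lesssim\mu^{d/4}\ee^{-\epsilon\mu/3}\to0 .
\]
Hence $1/c_i=1+O(\Delta\|g\|_\infty)\to1$, and $\widetilde\sigma_N\to\sigma$
uniformly.

The operator is the same under both parameters. So the array is equivalent to
$(z_l(0),\zeta_{i,l})$, and only the variances of the $\zeta_{i,l}$ differ. Compute
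$v_{i,l}$ and $V_i$ from $\sigma_N$. By substitution in \eqref{AR}, the new
variances are $v_{i,l}(1+x_{i,l})$, where
\[
x_{i,l}=\rho_N\bar f_{N,i}\,c_i\,\frac{\Delta}{v_{i,l}}\,\LL g(2a_is_l).
\]
By \eqref{v}, $\Delta/v_{i,l}=\Delta/V_i+O(s_l)$. Lemma \ref{lemg}(2) gives
$\sup_{i,l}|x_{i,l}|\preceq\rho_N$ and
\[
\sum_l(s_l+s_l^2)\LL g(2a_is_l)^2\preceq\eta^{-d}/\mu .
\]
With Lemma \ref{lemg}(3) and \eqref{rho2}, it follows that
\[
\frac12\sum_{i=1}^N\sum_lx_{i,l}^2
=\Delta\sum_{i=1}^N\bar f_{N,i}^2\Bigl(\frac\Delta{V_i}\Bigr)^2a_i^{-\nu}+o(1)\to J .
\]
The two Gaussian product measures are therefore equivalent. Their log-likelihood
ratio is
\[
\frac12\sum_{i=1}^N\sum_l
\Bigl\{\frac{x_{i,l}}{1+x_{i,l}}\frac{\zeta_{i,l}^2}{v_{i,l}}-\log(1+x_{i,l})\Bigr\}
=\frac12\sum_{i=1}^N\sum_lx_{i,l}\Bigl(\frac{\zeta_{i,l}^2}{v_{i,l}}-1\Bigr)
-\frac J2+o_p(1).
\]
The first term on the right is $\mathcal Z_N$. It converges by Lyapunov's theorem,
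because $\sup|x_{i,l}|\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}(ii)]
Let $c$ attain the minimum in $\II(h)$. Apply Proposition \ref{prop4} with
$\sigma_N^2=\sigma_*^2(1+\rho_Nh_N)$ and $f_N=\sigma_*^2(c-h_N)$. Then $J=\II(h)$,
and $\int_{\mathbb I_i}\widetilde\sigma_N^2=v_N\Delta$ for all $i$, with
$v_N=\sigma_*^2(1+c\rho_N)$. By Proposition \ref{prop3},
$(\widetilde\sigma_N,\theta_2,\theta_0)$ gives the same law as a parameter
$\vartheta_N^\circ$ with constant volatility. Since
$v_N/\widetilde\sigma_N^2\to1$ uniformly, $\vartheta_N^\circ\in\Theta_0$.

By Le Cam's first and third lemmas, the log-likelihood ratio of $\vartheta_N^h$
against $\vartheta_N^\circ$ converges to $\mathrm N(-J/2,J)$ under
$\vartheta_N^\circ$ and to $\mathrm N(J/2,J)$ under $\vartheta_N^h$. For $J>0$ the
Neyman--Pearson lemma gives \eqref{env}. For $J=0$ the total variation distance
tends to zero, which also gives \eqref{env}.
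\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}(ii) and (iii)]
Apply Proposition \ref{prop4} with $\sigma_N=\sigma$ and
$f_N=u\sigma^4\theta_2^\nu$, $u\in\mathbb R$. The resulting family is locally
asymptotically normal in $u$ with Fisher information $\Sigma$, and
$\int_0^1\widetilde\sigma_N^2=V+u\rho_N\Sigma$. The H\'ajek--Le Cam theorem
\cite[Theorem 3.11.5]{VW} states that, in such a family, the local asymptotic
minimax risk for a functional with derivative $\psi'$ is at least the expected
loss of $\mathrm N(0,\psi'^2/\Sigma)$. Here $\psi'=\Sigma$, which proves (ii).

For (iii), replace $\mu$ by $(1-\frac{4\beta}{d+2})\mu$, and define $\epsilon$ and,
through \eqref{rho2}, $\rho_N$ from the new value. The proofs of Lemma \ref{lemg}
and Proposition \ref{prop4} are unchanged, and now
$\rho_N(\|g\|_\infty+\|g'\|_\infty)=o(N^{-\beta})$. Since the coefficients are
constant and $g$ has compact support, $\widetilde\sigma_N-\sigma$ is smooth. It is
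$o(N^{-\beta})$ and its derivative is $o(N^{1-\beta})$, so its $\beta$-H\"older
norm tends to zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th4}(ii)]
On $\mathbb I_i$ let $\psi(t)=x_i\min(t-t_{i-1},t_i-t)$, with $|x_i|\le3c$. The
process $\ee^{\psi(t)}X_t$ solves \eqref{spde} with parameter
$(\sigma\ee^\psi,\theta_2,\theta_0+\psi')$, and it equals $X_t$ at every sampling
time. We have
\[
\Bigl|\frac1{\sigma_*^2\Delta}\int_{\mathbb I_i}\sigma^2\ee^{2\psi}\dd t
-1-\frac{x_i\Delta}2\Bigr|\le c\Delta+O(\Delta^2).
\]
By the intermediate value theorem, $x_i$ can be chosen so that the integral equals
$\sigma_*^2\Delta$. Now apply Proposition \ref{prop3}, which reparametrizes the
coefficients and multiplies them by $1+O(\Delta)$. The result lies in $\Theta_0$
if $3c<L-L'$.
\end{proof}

\subsection{Auxiliary results}

\begin{lem}\label{lemB}
We have $\sum_k2/p_k=1+O(1/\mu)$, and the following hold.
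\begin{enumerate}
\item[(1)] $|\BB(p)|\le1$ for $\Re p\ge0$. For $|\Re p|\le1$, we have
$|\BB(p)|\asymp1$ and $|\BB(p)-\ee^{-p}|\lesssim(1+|p|)^2/\mu$.
\item[(2)] $|\BB(p)|\lesssim\mu^2\ee^{-\pi\mu/2}$ for real $p\ge\mu$.
\item[(3)] $2p_k|\BB'(p_k)|\ge\ee^{-\pi\mu/2}$ for every $k$.
\item[(4)] For fixed $\mu$, $1/\BB$ is bounded on the union of the circles
$|p|=\mu\cosh(\pi j/\mu)$, $j\in\mathbb N$.
\end{enumerate}
\end{lem}

\begin{proof}
The first claim follows by comparison with
$\int_0^\infty\mathrm dw/\cosh w=\pi/2$. Each factor of $\BB$ has modulus at most
$1$ if $\Re p\ge0$. If $|\Re p|\le1$, its modulus lies between $(p_k-1)/(p_k+1)$
and the reciprocal of this number. For $|p|\le\sqrt\mu$,
\[
\log\BB(p)=-2\sum_k\operatorname{artanh}(p/p_k)=-p+O(|p|/\mu+|p|^3/\mu^2).
\]
For $|p|>\sqrt\mu$ the last bound in (1) follows from boundedness. This proves (1).

Let $F(w)=\log\coth(|w|/2)=2\sum_{j\text{ odd}}\ee^{-j|w|}/j$. It decreases in
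$|w|$, and $\int_0^\infty F=\pi^2/4$. The identity
$\frac{\cosh x-\cosh w}{\cosh x+\cosh w}=\tanh\frac{x-w}2\tanh\frac{x+w}2$ gives
\begin{equation}\label{per}
-\log|\BB(\mu\cosh w)|=\sum_{k\in\mathbb Z}F\Bigl(w-\frac{\pi(k-1/2)}\mu\Bigr).
\end{equation}
On either side of $w$, the $j$th lattice point is within distance $\pi j/\mu$. So
the sum is at least
\[
2\sum_{j\ge1}F(\pi j/\mu)\ge\frac{2\mu}\pi\int_{\pi/\mu}^\infty F
=\frac{\pi\mu}2-2\log\mu-O(1),
\]
which is (2). The same identity gives (3), since
\[
-\log\bigl(2p_k|\BB'(p_k)|\bigr)
=\sum_{j\in\mathbb Z\setminus\{k,1-k\}}F\Bigl(\frac{\pi(k-j)}\mu\Bigr)
\le2\sum_{j\ge1}F(\pi j/\mu)\le\frac{\pi\mu}2 .
\]
Finally, $|\BB(p)|\ge|\BB(|p|)|$ factor by factor, and \eqref{per} takes the same
finite value at every $w=\pi j/\mu$. This gives (4).
\end{proof}

Integration by parts shows that, for every $k$,
\begin{equation}\label{chi}
|\LL\chi_\epsilon(p)|\preceq(1+|p|)^{-k}\ee^{-\epsilon\Re p},\qquad\Re p\ge-1 .
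\end{equation}

\begin{lem}\label{lemK}
$K$ is a real radial Schwartz function, and each of its Schwartz seminorms is
$\preceq1$. Moreover,
\[
\int K^2\dd\xi\to\frac{\upsilon_d}{\pi^d},\qquad
\sup_{0\le u\le1/\mu}\Bigl|\int K(\xi)\ee^{-u|\xi|^2}\dd\xi-1\Bigr|\le\delta_N .
\]
\end{lem}

\begin{proof}
Define
$\chi^*(r)=\frac1{2\pi\ii}\int_{\Re p=-1}\BB(p)\LL\chi_\epsilon(p)\ee^{pr}\dd p$.
By Lemma \ref{lemB}(1) and \eqref{chi}, it is real and smooth, and
\[
\Bigl|\frac{\mathrm d^k}{\mathrm dr^k}\bigl(\chi^*(r)-\chi_\epsilon(r-1)\bigr)\Bigr|
\preceq\mu^{-1}\ee^{-r}.
\]
Closing the contour to the right shows that $\chi^*(r)=0$ for $r\le\epsilon$. Hence
$\LL\chi^*=\BB\cdot\LL\chi_\epsilon$. It also follows that $\varphi$ is constant
near $0$, that $\varphi(0)\to1$, that the Schwartz seminorms of $\varphi$ are
$\preceq1$, and that $\varphi\to\mathbf 1_{\{|y|\le2\}}$ in $L^2$. This gives the
first assertion and, by Plancherel's theorem, the limit of $\int K^2$.

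For $p>0$ let $k(p)=\int K(\xi)\ee^{-|\xi|^2/p}\dd\xi$. By Parseval's identity and
Fubini's theorem,
\begin{align*}
k(p)&=\frac1{\varphi(0)}\int\varphi(y)\Bigl(\frac p{4\pi}\Bigr)^\nu\ee^{-p|y|^2/4}\dd y\\
&=\frac1{\varphi(0)\Gamma(\nu)}\int_0^\infty\frac{\chi^*(r)}{r^{\nu}}
\int_0^{pr}t^{\nu-1}\ee^{-t}\dd t\dd r .
\end{align*}
Thus $k(\infty)=1$ and
$k'(p)=p^{\nu-1}\BB(p)\LL\chi_\epsilon(p)/(\varphi(0)\Gamma(\nu))$. For $p\ge\mu$,
Lemma \ref{lemB}(2) yields
\[
|k(p)-1|\lesssim\mu^2\delta_N\int_\mu^\infty t^{\nu-1}\ee^{-\epsilon t}\dd t
\preceq\mu^2\ee^{-\epsilon\mu/2}\delta_N .
\]
This is $o(\delta_N)$, because $\epsilon\mu=\mu/\log\mu$.
\end{proof}

\begin{lem}\label{lemq}
Under [A3], uniformly in $b\in[1/(2L),2L+1]$:
\begin{enumerate}
\item[(1)] $|q_l(b)|+|q_l'(b)|\preceq\eta^d(1+\eta|l|)^{-k}$ for every $k$.
\item[(2)] $\sum_{l\in\mathbb L}q_l(b)^2=\frac12\rho_N^2Nb^\nu(1+o(1))$.
\item[(3)] $|\sum_{l\in\mathbb L}q_l(b)\ee^{-2us_l}-1|\le2\delta_N$ for
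$0\le u\le b$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (1) follows from Lemma \ref{lemK}. Let $F$ be radial with Schwartz seminorms
$\preceq1$. Expand $\prod_j(1-\mathbf 1_{\{P\mid l_j\}})$ and apply Poisson
summation on each of the resulting $2^d$ lattices. Their spacings are at most
$P\eta_b$, so for every $k$,
\[
\eta_b^d\sum_{l\in(\mathbb Z\setminus P\mathbb Z)^d}F(\eta_bl)
-\Bigl(1-\frac1P\Bigr)^d\int F\dd\xi\preceq(P\eta)^k .
\]
No index in this sum has a zero component. The sum is therefore $2^d$ times its
part over $\mathbb N^d$. If $l\in\mathbb N^d\setminus\mathbb M$, then
$\eta|l|\ge\eta M_{(1)}$, which exceeds a positive power of $N$ by [A3]. Hence, for
every $k$,
\[
\Bigl(\frac{2P\eta_b}{P-1}\Bigr)^d\sum_{l\in\mathbb L}F(\eta_bl)
=\int F\dd\xi+O(N^{-k}).
\]
For (2) take $F=K^2$, and note that
$\upsilon_d(2\eta_b/\pi)^d=\frac12\rho_N^2Nb^\nu$. For (3) take
$F(\xi)=K(\xi)\ee^{-u|\xi|^2/(\mu b)}$, and note that $|\eta_bl|^2=2\mu bs_l$. Lemma
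\ref{lemK} completes both cases.
\end{proof}

The weights were built from $\BB$. The least favourable perturbation is built from
$1/\BB$.

\begin{lem}\label{lemg}
There is a real $g=g_N\in C_c^\infty((0,1))$ with $\int_0^1g=1$ such that:
\begin{enumerate}
\item[(1)] $\|g\|_\infty+\|g'\|_\infty\le\ee^{\pi\mu/2-\epsilon\mu/3}$.
\item[(2)] $|\LL g(x)|\preceq(1+\mu x)^{-k}$ for $x\ge0$ and every $k$.
\item[(3)] $\sum_{l\in\mathbb N^d}\LL g(2as_l)^2=2\Delta\rho_N^{-2}a^{-\nu}(1+o(1))$,
uniformly in $a\in[1/L,L]$.
\end{enumerate}
\end{lem}

\begin{proof}
For $x\ge0$ define
\[
G(x)=\frac1{2\pi\ii}\int_{\Re p=1}\frac{\LL\chi_\epsilon(p)}{\BB(p)}\,
p^{-\nu-1}\ee^{-x/p}\dd p,
\]
and define $G_0$ in the same way with $\ee^{-p}$ in place of $\BB(p)$. On the
contour, $|\ee^{-x/p}|=\ee^{-x/|p|^2}\lesssim|p|^{2k}(1+x)^{-k}$. By Lemma
\ref{lemB}(1) and \eqref{chi},
\begin{equation}\label{G}
|G(x)|+|G'(x)|+\mu|G(x)-G_0(x)|\preceq(1+x)^{-k}.
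\end{equation}
The Laplace transform of
$r\mapsto(4\pi)^{-\nu}\int_{|y|^2\le4r}\ee^{-\ii y\cdot\xi}\dd y$ is
$p^{-\nu-1}\ee^{-|\xi|^2/p}$. By Laplace inversion, $(4\pi)^\nu G_0(|\xi|^2)$ is the
Fourier transform of
\[
y\mapsto\int\chi_\epsilon(r)\mathbf 1_{\{|y|^2\le4(1-r)\}}\dd r .
\]
This function tends to $\mathbf 1_{\{|y|\le2\}}$ in $L^1$ and $L^2$. By \eqref{G}
and Plancherel's theorem, $G(0)$ has a positive limit and
\begin{equation}\label{GL2}
\int\frac{G(|\xi|^2)^2}{G(0)^2}\dd\xi\to\frac{(2\pi)^d}{2^d\upsilon_d}
=\frac{\pi^d}{\upsilon_d}.
\end{equation}

Next close the contour for $G$ to the right along the circles of Lemma
\ref{lemB}(4). On the arcs, the integrand is $O(|p|^{-\nu-1})$ for fixed $\mu$. So
\[
G(x)=\sum_{k\ge1}c_k\ee^{-x/p_k},\qquad
c_k=-\frac{\LL\chi_\epsilon(p_k)}{p_k^{\nu+1}\BB'(p_k)}\in\mathbb R .
\]
By Lemma \ref{lemB}(3), $|c_k|\le2\ee^{\pi\mu/2-\epsilon p_k}$. Since
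$\ee^{-\epsilon p_k}\le\ee^{-\epsilon\mu/2}\cdot2/(\epsilon p_k)$, we get
$\sum_k|c_k|\preceq\ee^{\pi\mu/2-\epsilon\mu/2}$. Now put
\[
g(u)=\frac1{G(0)}\sum_{k\ge1}c_k\,
\chi_\epsilon\Bigl(u-\frac{(1-2\epsilon)\mu}{p_k}\Bigr).
\]
This function is smooth, has compact support in $(0,1)$, and satisfies (1). Its
Laplace transform is
\[
\LL g(x)=\LL\chi_\epsilon(x)\,G\bigl((1-2\epsilon)\mu x\bigr)/G(0).
\]
Hence $\int g=1$, and (2) follows from \eqref{G}.

Let $F(\xi)=\LL g(|\xi|^2/\mu)$. Since $|1-\LL\chi_\epsilon(x)|\le2\epsilon x$,
\eqref{G} and \eqref{GL2} give $\int F^2\to\pi^d/\upsilon_d$. Also
$|F|+|\nabla F|\preceq(1+|\xi|)^{-k}$, so
\[
(2\eta_a)^d\sum_{l\in\mathbb N^d}F(\eta_al)^2-\int_{\mathbb R^d}F^2\dd\xi\preceq\eta .
\]
As $F(\eta_al)=\LL g(2as_l)$, part (3) follows from \eqref{rho2}.
\end{proof}

\begin{lem}\label{lempilot}
Under [A1]--[A3], for $i\ge2$, $m\in\{0,1,2\}$ and every $k\ge1$,
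\[
\|\widehat a_{i,m}-a_i\|_k\lesssim\fs,\qquad
\bigl\|\EE[\widehat a_{i,m}-a_i|\FF^m_{i-1}]\bigr\|_k\lesssim\fb .
\]
\end{lem}

\begin{proof}
Let $\mathbf y$, $\mathbf y'$, $\boldsymbol\zeta$ and $\mathbf R$ be the vectors with
entries $Y_{i-1,l}$, $Y_{i,l}$, $\zeta_{i,l}$ and $R_{i,l}$, for $l\in\mathbb J_m$.
Put
\[
\Psi(a)=|\mathbf y|^{-2}\sum_{l\in\mathbb J_m}Y_{i-1,l}^2\ee^{-as_l}.
\]
This function is $\FF^m_{i-1}$-measurable. Since $s_l\asymp1$ on $\mathbb J_m$, we
have $-\Psi'\asymp1$ and $|\Psi''|\lesssim1$ on $[1/(2L),2L]$. The estimator
minimizes $|\Psi(a)-\mathbf y\cdot\mathbf y'/|\mathbf y|^2|$, and by \eqref{R},
\[
\frac{\mathbf y\cdot\mathbf y'}{|\mathbf y|^2}=\Psi(a_i)+E,\qquad E=E_1+E_2,\qquad
E_1=\frac{\mathbf y\cdot\boldsymbol\zeta}{|\mathbf y|^2},\qquad
E_2=\frac{\mathbf y\cdot\mathbf R}{|\mathbf y|^2}.
\]
The point $a_i$ is at distance at least $1/(2L)$ from the ends of the interval.
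Therefore
\begin{equation}\label{taylor}
|\widehat a_{i,m}-a_i|\lesssim|E|,\qquad
|\widehat a_{i,m}-a_i-E/\Psi'(a_i)|\lesssim E^2 .
\end{equation}
Indeed, if $|E|$ is below a suitable constant, this is Taylor's formula for
$\Psi^{-1}$. Otherwise it follows from the boundedness of $\widehat a_{i,m}$.

The entries of $\mathbf y$ are independent centred Gaussian variables with variances
at least $v_{i-1,l}\asymp\Delta$. The negative moments of the chi-square law give
$\|1/|\mathbf y|\|_k\lesssim(n\Delta)^{-1/2}$. Given $\FF^m_{i-1}$, the variable
$E_1$ is centred Gaussian with variance $\lesssim\Delta/|\mathbf y|^2$. So
$\|E_1\|_k\lesssim n^{-1/2}$. By \eqref{R}, $\EE[R_{i,l}^2]\lesssim\Delta\fb^2$ on
$\mathbb J_m$. As $|E_2|\le|\mathbf R|/|\mathbf y|$, we get $\|E_2\|_k\lesssim\fb$.
Both claims follow from \eqref{taylor}, $\EE[E_1|\FF^m_{i-1}]=0$ and
$\fs^2\lesssim\fb$.
\end{proof}

\appendix
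\section{Appendix: Unknown $\kappa$ in one space dimension}\label{secA}
Let $d=1$ and $\alpha=0$, and assume [A1] and [A3]. Put
$Z_t(y)=\ee^{\kappa y/2}X_t(y)$, and let $\Delta_i$ denote the increment from
$t_{i-1}$ to $t_i$. The vectors $(\sqrt2\sin(\pi ly_j))_j$, $1\le l<M$, are an
orthonormal basis for the inner product $M^{-1}\sum_j$. In this basis,
$(Z_{t_i}(y_j))_j$ has the coordinate vector $Y_i=(Y_{i,l})_l$. Let $\Upsilon$ be the
matrix of multiplication by $y_j$ in the same basis. It is symmetric with norm at
most $1$.

\begin{lem}\label{lemA}
\begin{enumerate}
\item[(1)] For each $l<M$, the covariance matrix of $(\Delta_iY_l)_{1\le i\le N}$
has operator norm $\lesssim\Delta/(1+s_l)$.
\item[(2)] Uniformly in the integer $r\ge0$, we have
$\|(\Upsilon^r\Delta_iY)_l\|_k\lesssim\sqrt\Delta$ and
$\|(\Upsilon^rY_i)_l\|_k\lesssim1/l$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By \eqref{AR},
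$\Delta_iz_l=\zeta_{i,l}+\sum_{1\le j<i}c_{i,j}\zeta_{j,l}+c_{i,0}z_l(0)$, where
\[
|c_{i,j}|\lesssim(s_l\wedge1)\ee^{-(i-1-j)s_l/L}.
\]
The row and column sums of $(|c_{i,j}|)$ are bounded, and
$\sum_{i\ge1}c_{i,0}^2\lesssim s_l\wedge1$. Schur's test and \eqref{v} give the bound
for $z_l$, for every $l\in\mathbb N$. The other members of the class of $l<M$ add
$O(M^{-2})$. This is $\lesssim\Delta/(1+s_l)$, because $M^2\ge N$.

(2) The entries of $\Delta_iY$ are independent with variances $\lesssim\Delta$, which
gives the first bound. For the second, write
\[
Z_{t_i}(y_{j+1})-Z_{t_i}(y_j)=\sum_{l<M}2\sin\Bigl(\frac{\pi l}{2M}\Bigr)Y_{i,l}\,
\sqrt2\cos\frac{\pi l(j+1/2)}M,\qquad0\le j<M .
\]
The cosine vectors are orthogonal with squared Euclidean norm $M$, and
$\EE[Y_{i,l}^2]\lesssim l^{-2}$. So the covariance matrix of these spatial increments
has norm $\lesssim1/M$. Summation by parts writes $(\Upsilon^rY_i)_l$ as a linear
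combination of them, with coefficients
$-\sqrt2M^{-1}\sum_{j'\le j}y_{j'}^r\sin(\pi ly_{j'})$. By Abel's inequality these
are $\lesssim1/l$, uniformly in $r$. The variance is therefore $\lesssim l^{-2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th5}]
\textbf{Step 1: the rate of $\widehat\kappa$.}
The error $\widehat\kappa-\kappa$ minimizes the convex function
\[
F(u)=\frac1M\sum_{i=1}^N\sum_j\ee^{u(y_j-1/2)}(\Delta_iZ(y_j))^2 .
\]
Its derivatives at $0$ are the Gaussian quadratic forms
$F^{(r)}(0)=\sum_{i=1}^N\Delta_iY^\TT(\Upsilon-\frac12)^r\Delta_iY$. By Lemma
\ref{lemA}(1) and independence over $l$, their variances are
\[
\lesssim N\sum_l\Delta^2(1+s_l)^{-2}\lesssim N^{-1/2}.
\]
The reflection $y\mapsto1-y$ shows that $\Upsilon-\frac12$ has zero diagonal. Hence
$F'(0)=O_p(N^{-1/4})$.

The weights $2M^{-1}\sin^2(\pi ly_j)$ sum to $1$, and put mass at most $1/2+2/M$ on
$\{|y-1/2|\le1/8\}$. So the diagonal of $(\Upsilon-\frac12)^2$ is bounded below, and
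$\EE[F''(0)]\gtrsim\sum_{i=1}^N\sum_{l<M}v_{i,l}\gtrsim\sqrt N$. Since
$F''(u)\ge\ee^{-1/2}F''(0)$ for $|u|\le1$, we obtain
$\widehat\kappa-\kappa=O_p(N^{-3/4})$.

\textbf{Step 2: stability of the pilots.}
Using $\kappa+u$ in \eqref{Y} replaces $Y_i$ by $\ee^{u\Upsilon/2}Y_i$. Let
$u_N=\delta_N/\epsilon$, so that $\PP(|\widehat\kappa-\kappa|\le u_N)\to1$. For a
statistic $H$, let $[H]$ be the largest change of $H$, in norm, as $u$ ranges over
$[-u_N,u_N]$. Expanding the exponential and using Lemma \ref{lemA}(2) gives
\[
\|[Y_{i,l}]\|_k\lesssim u_N/l,\qquad\|[\Delta_iY_l]\|_k\lesssim u_N\sqrt\Delta .
\]
In the notation of Lemma \ref{lempilot}, $\widehat a_{i,m}$ is the point of
$[1/(2L),2L]$ where $\Psi-\mathbf y\cdot\mathbf y'/|\mathbf y|^2$ is closest to zero.
This function has slope at most $-c<0$. A uniform perturbation of size $x$ thus moves
the point by at most $x/c$. It follows that
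\[
[\widehat a_{i,m}]\lesssim\Bigl(1+\frac{|\mathbf y'|}{|\mathbf y|}\Bigr)
\frac{[\mathbf y]+[\mathbf y']}{|\mathbf y|}.
\]
For $[\mathbf y]\le|\mathbf y|/2$ this is a Lipschitz estimate, and otherwise it holds
because $\widehat a_{i,m}$ is bounded. H\"older's inequality gives
$\|[\widehat a_{i,m}]\|_k\lesssim u_N$.

\textbf{Step 3: stability of the statistics.}
Write each residual in $S_i$ as
$\Delta_iY_l+(1-\ee^{-\widehat a_{i,m}s_l})Y_{i-1,l}$. The factor in parentheses and
its derivative in $a$ are $\lesssim s_l\wedge1$, and
$(s_l\wedge1)/l\lesssim\sqrt\Delta$. So in every $L^k$ the residual is
$\lesssim\sqrt\Delta$ and its change is $\lesssim u_N\sqrt\Delta$. Also
$[q_l(\widehat b_i)]\le\bar q_l[\widehat a_{i,0}]$. By \eqref{sums},
$\|[S_i]\|_2\preceq u_N\Delta$. Hence
\[
\EE\Bigl[\sum_i\bigl([S_i]+[\omega_iS_i]+\Delta[\omega_i]
+N[\widehat b_i^{1/2}S_i^2]\bigr)\Bigr]\preceq u_N\preceq\delta_N .
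\]
Thus $\widehat V$, $\widehat\Sigma$, $\widehat\Lambda$, $\widehat v$, $U_N$,
$\widehat c$, $\widehat\II$ and $\sum_i\omega_i(\bar h_i-\widehat c)S_i$ all change by
$o_p(\rho_N)$ when $\widehat\kappa$ replaces $\kappa$. The limit theorems carry over.
The lower bounds were proved with $\kappa$ known, so they remain valid.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BSV} F. E. Benth, D. Schroers and A. E. D. Veraart. A feasible central limit
theorem for realised covariation of SPDEs in the context of functional data.
arXiv:2205.03927.
\bibitem{BJV} M. Bibinger, M. Jirak and M. Vetter (2017). Nonparametric change-point
analysis of volatility. \emph{Ann. Statist.} 45, 1542--1578.
\bibitem{BT} M. Bibinger and M. Trabs (2020). Volatility estimation for stochastic PDEs
using high-frequency observations. \emph{Stochastic Process. Appl.} 130, 3005--3052.
\bibitem{BR} J. Brutsche and L. Riepl (2026). Sharp adaptive nonparametric testing for
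constant volatility. arXiv:2604.25668.
\bibitem{Chong} C. Chong (2020). High-frequency analysis of parabolic stochastic PDEs.
\emph{Ann. Statist.} 48, 1143--1167.
\bibitem{CH} M. Cs\"org\H{o} and L. Horv\'ath (1997). \emph{Limit Theorems in
Change-Point Analysis}. Wiley.
\bibitem{GLT} Y. K. Golubev, B. Y. Levit and A. B. Tsybakov (1996). Asymptotically
efficient estimation of analytic functions in Gaussian noise. \emph{Bernoulli} 2,
167--181.
\bibitem{HT} F. Hildebrandt and M. Trabs (2021). Parameter estimation for SPDEs based on
discrete observations in time and space. \emph{Electron. J. Stat.} 15, 2716--2776.
\bibitem{IY} S. M. Iacus and N. Yoshida (2012). Estimation for the change point of
volatility in a stochastic differential equation. \emph{Stochastic Process. Appl.} 122,
1068--1092.
\bibitem{LR} R. R. Lederman and V. Rokhlin (2015). On the analytical and numerical
properties of the truncated Laplace transform I. \emph{SIAM J. Numer. Anal.} 53,
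1214--1235.
\bibitem{LS} R. R. Lederman and S. Steinerberger. Stability estimates for truncated
Fourier and Laplace transforms. arXiv:1605.03866.
\bibitem{NR} W. K. Newey and J. M. Robins (2018). Cross-fitting and fast remainder rates
for semiparametric estimation. arXiv:1801.09138.
\bibitem{Newman} D. J. Newman (1964). Rational approximation to $|x|$.
\emph{Michigan Math. J.} 11, 11--14.
\bibitem{Page} E. S. Page (1954). Continuous inspection schemes. \emph{Biometrika} 41,
100--115.
\bibitem{PR} D. N. Politis and J. P. Romano (1995). Bias-corrected nonparametric spectral
estimation. \emph{J. Time Series Anal.} 16, 67--103.
\bibitem{Prokhorov} Yu. V. Prokhorov (1956). Convergence of random processes and limit
theorems in probability theory. \emph{Theory Probab. Appl.} 1, 157--214.
\bibitem{RST} M. Rei\ss, C. Strauch and L. Trottner. Change point estimation for a
stochastic heat equation. arXiv:2307.10960.
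\bibitem{Stenger} F. Stenger (1981). Numerical methods based on Whittaker cardinal, or
sinc functions. \emph{SIAM Rev.} 23, 165--224.
\bibitem{TT} A. Tiepner and L. Trottner. Multivariate change estimation for a stochastic
heat equation from local measurements. arXiv:2409.15059.
\bibitem{TKU} Y. Tonaki, Y. Kaino and M. Uchida (2025). Volatility change point detection
for linear parabolic SPDEs. arXiv:2512.01277.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.
\end{thebibliography}

\end{document}
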